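# Tuning Simplex Least Squares with Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized least squares with simplex coding can be tuned through a closed formula for its leave-one-out misclassification error. Mroueh, Poggio, Rosasco and Slotine stress that the cost of this procedure does not depend on the number of classes $T$. We show that its reliability does, and we find the threshold. We construct problems with $n$ examples in which leave-one-out, offered two values of the regularization parameter, picks the worse one with probability close to one and loses order $\sqrt{T/n}$ in risk. For $T$ of order $n$ the loss is constant, even with a Gaussian kernel on the line and arbitrarily strong regularization. Conversely, for a Poisson sample size and $\lambda\ge 1/n$, the error of the estimate is at most a constant times a power of $T/n$, for every distribution and every kernel bounded by one. In this setting leave-one-out is therefore uniformly consistent if and only if $T=o(n)$.

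## 1 Introduction

Simplex coding [1] turns classification with $T$ classes into regression in $\mathbb R^{T-1}$. With the square loss, two parts of the resulting method, called S-RLS, are insensitive to $T$. The constant in the comparison inequality is at most $\sqrt2$, and one eigendecomposition gives the leave-one-out predictions for every value of the regularization parameter. That parameter is chosen in [1] by minimizing the leave-one-out misclassification error, a step for which no statistical analysis is given.

One might expect this last step to have a guarantee independent of $T$ as well. A hold-out set has one, and the scores of S-RLS are stable under the deletion of an example, with constants that do not involve $T$.

In this paper we show that no such guarantee exists. With many classes, S-RLS can detect the parity of the number of occupied input sites, and this parity can move the risk and its leave-one-out estimate in opposite directions. We also show that a constant error of the estimate requires a number of classes proportional to the sample size.

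Section 2 fixes the setting and reviews earlier results. Section 3 describes the construction, and Section 4 states the lower and upper bounds. Section 5 concerns tuning along a fine regularization path. All proofs are in the appendices.

## 2 Problem Statement and Previous Work

Let $\rho$ be a distribution of examples $z=(x,y)\in\mathcal X\times\{1,\dots,T\}$. Let $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$ be a measurable kernel with a separable feature space and $k(x,x)\le1$. The sample $S$ consists of independent draws from $\rho$. Their number is $n$ in the *fixed model*, and is a Poisson variable of mean $n$ in the *Poisson model*.

**Simplex Regularized Least Squares.** The code vectors $c_1,\dots,c_T\in\mathbb R^{T-1}$ have unit norm and pairwise inner products $-1/(T-1)$. S-RLS returns $f_S^\lambda=W\Phi$, where $W$ minimizes
$$\sum_{(x_i,y_i)\in S}\|c_{y_i}-W\Phi(x_i)\|^2+\gamma\|W\|_F^2,\qquad \gamma=n\lambda .$$
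It predicts $D(f_S^\lambda(x))=\arg\max_u\langle c_u,f^\lambda_S(x)\rangle$, with ties going to the smallest label. Its risk and its leave-one-out error are
$$R(\lambda)=\rho\{D(f_S^\lambda(x))\ne y\},\qquad L(\lambda)=\frac1{|S|}\sum_{z\in S}\mathbf 1[D(f^\lambda_{S-z}(x))\ne y],$$
with $L=0$ if $S$ is empty. As in the closed formula [1, 2, 3], deleting an example leaves $\gamma$ unchanged.

### 2.1 Estimation and Tuning Errors

We consider two quantities.

1. *Estimation error.* This is $\Delta(n,T,\lambda)=\sup_{\rho,k}\mathbb E|L(\lambda)-R(\lambda)|$, in the Poisson model.
2. *Tuning error.* If $\hat\lambda$ minimizes $L$ over a finite grid $\Lambda$, this is $R(\hat\lambda)-\min_\Lambda R$. It is at most $\sum_{\lambda\in\Lambda}|L(\lambda)-R(\lambda)|$.

**Previous Works on Leave-One-Out.** Rogers and Wagner [4] and Devroye and Wagner [5] bound the estimation error by the probability that a deletion changes a prediction. They apply this to local rules and potential function rules. For regularized kernel methods, the stability results of [6, 7] concern real-valued predictions, and reach classification through a margin or surrogate loss. Uniform consistency along the ridge path is known for the square loss in high-dimensional models [8].

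On the negative side, Kearns and Ron [9] design unstable algorithms for which leave-one-out fails. Nachum, Urbanke and Weinberger [10] prove lower bounds for empirical risk minimizers and analyze the majority rule, whose leave-one-out mean squared error has order $n^{-1/2}$. We know of no earlier lower bound for regularized least squares that grows with $T$. We also know of no distribution-free upper bound for its misclassification error that allows $T$ to grow.

## 3 A Parity Construction for Multicategory Classification

**Definition 1 (Chain).** Fix an integer $M$ and numbers $\kappa>1$ and $\varepsilon\in(0,1)$. Give $\mathbb R$ the Gaussian kernel $\varepsilon^{(x-x')^2}$, and define $d>0$ by $\varepsilon^{40Md}=1/\kappa$. A *chain* uses labels $g_t<u_t<v_t$, for $1\le t\le M$, and one further label $*$. Its sites and expected numbers of examples are as follows.

| Site | Position | Labels (expected count) |
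|---|---|---|
| left source $\alpha$ | $-20M-d$ | $u_1,\dots,u_M$ (1 each) |
| switch $\beta$ | $-20M$ | $*$ ($M$) |
| anchor | $0$ | $*$ ($M$) |
| coin | $1$ | $*$ ($\log2$) |
| probe $t$ | $10t$ | $g_t$ ($\log 2$) |
| vote $t$ | $10t+1$ | $g_t,u_t,v_t$ (1 each) |
| right source $\omega$ | $10M+10$ | $v_1,\dots,v_M$ (1 each), $*$ ($M$) |

Probe $t$ and vote $t$ form *cell* $t$.

**The Mechanism.** When $\varepsilon$ is small, the influence of a site changes sign each time it crosses an occupied site. Suppose that probe $t$ is empty and that the three labels are tied at vote $t$. The two sources then break the tie. The correct label $g_t$ wins at the probe only if both influences are negative.

The product of the two signs is determined by the parity of the number of occupied sites, so it is the same at all such probes. Leave-one-out meets an empty probe only by emptying it, and therefore always sees the opposite parity. Finally, the switch reverses the influence of the left source when $\lambda$ passes a threshold set by $\kappa$.

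**Remark 1 (Related approaches).** Making a prediction depend on a parity of the sample is a familiar way to defeat leave-one-out with an algorithm built for the purpose; see [9]. Here the algorithm is S-RLS, and the parity arises from inverting the kernel matrix.

## 4 Tuning Error Analysis

Our main result is the following lower bound.

**Theorem 1.** *For every $\eta\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\log^2n\le T\le n$. Let $\Lambda\subset(0,\infty)$ be a finite grid with two consecutive elements $\lambda_1$ and $\lambda_2\ge2\lambda_1$. Then there are a finitely supported $\rho$ and a kernel with $k(x,x)=1$ such that, in either sampling model, with probability at least $1-\eta$, every minimizer $\hat\lambda$ of $L$ satisfies*
$$R(\hat\lambda)\ \ge\ \min_{\lambda\in\Lambda}R(\lambda)+c\sqrt{T/n}.$$
*If $T>n/3$, then $\mathcal X=\mathbb R$ and $k$ is Gaussian.*

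The grid may consist of only two values, and they may be arbitrarily large. For $T>n$, the construction applies using $n$ of the labels. The next theorem limits what any other construction can achieve.

**Theorem 2.** *There is an absolute constant $C$ such that, in the Poisson model, for all $\rho$, $k$, $T$ and $\lambda\ge1/n$,*
$$\mathbb E|L(\lambda)-R(\lambda)|\le C\,(T/n)^{1/90}.$$

**Corollary 1.** *For large $n$, $\log^2n\le T\le n$ and every $\lambda\ge1/n$,*
$$c\,(T/n)^{1/2}\le\Delta(n,T,\lambda)\le C\,(T/n)^{1/90}.$$
*For any sequence $\lambda_n\ge1/n$, the following are equivalent:*

1. *$T_n=o(n)$;*
2. *$\Delta(n,T_n,\lambda_n)\to0$;*
3. *in the Poisson model, the expected tuning error on $\{\lambda_n,2\lambda_n\}$ tends to zero uniformly in $\rho$ and $k$.*

Indeed, the pairs $(k,2\lambda)$ and $(k/2,\lambda)$ define the same classifier. The expected tuning error on $\{\lambda,2\lambda\}$ is therefore at most $2\Delta(n,T,\lambda)$, and the corollary follows from the two theorems.

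**Remark 2.** The threshold $T=o(n)$ is exact, but the two exponents do not match, and we have not optimized $1/90$. The lower bound is a worst-case statement. Its distribution and bandwidth depend on $n$, and it relies on exact ties being resolved by very small scores.

**Remark 3.** The random sample size in Theorem 2 cannot be dropped, because a kernel can be made to react to one particular value of $n$. Appendix C gives an example. Theorem 1 does not rely on this effect.

## 5 Computational Aspects and the Regularization Path

The closed formula makes fine grids cheap. For a grid of $N$ values, all at least $1/n$, Theorem 2 bounds the expected tuning error by $CN(T/n)^{1/90}$. A polynomial dependence on $N$ is unavoidable, already for two classes.

**Proposition 1.** *For every $\eta\in(0,1/4)$ there is $C_\eta$ such that the following holds for large $n$. Let $0<\lambda_0\le1$, and let $\Lambda$ be an equispaced grid from $\lambda_0$ to $2\lambda_0$ with at least $C_\eta\sqrt n$ points. There are a kernel and a binary problem with zero Bayes risk such that, in either model, with probability at least $1-\eta$, every minimizer $\hat\lambda$ satisfies*
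$$L(\hat\lambda)=0,\qquad R(\hat\lambda)\ge1-3\eta,\qquad\text{while}\qquad R(2\lambda_0)\le2\eta .$$

Overfitting of cross-validation by many candidates is discussed in [11]. The kernel in our proof has slightly negative off-diagonal entries, in the spirit of the anti-learning examples of [12].

### 5.1 Comparison with Hold-Out

Suppose a fixed fraction of the data is held out. Hoeffding's inequality gives expected tuning error $O(\sqrt{\log N/n})$ among the classifiers trained on the rest, whatever $T$ is. This procedure also needs only one eigendecomposition. Theorem 1 and Proposition 1 show that leave-one-out matches neither its dependence on $T$ nor its dependence on $N$.

## Appendix A. Proof of Theorem 1

Put $p=\eta/4$, $M=\lfloor pT/10\rfloor$ and $\kappa=1+3n\lambda_1/(2M)$. Let $q$ be the largest odd integer not exceeding $n/T$. Take $q$ copies of $\mathbb R$, with kernel zero between different copies. Place a chain on each copy, using the same labels in all chains. If $T>n/3$ there is only one copy.

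Give each example probability equal to its expected count divided by $n$. This uses mass at most $10Mq/n\le p$. The remaining mass, the *padding*, goes to $(\omega,*)$ in the first chain. We work in the Poisson model until the last step.

Call $S$ *regular* if $|S|\le2n$ and, ignoring the padding, every chain satisfies these conditions:

- each of $\beta,0,\omega$ carries between $0.9M$ and $1.1M$ examples labeled $*$;
- $\alpha$ is occupied;
- no label other than $*$ occurs more than $M/2$ times at $\alpha$ or at $\omega$.

By Poisson tail bounds, regularity fails with probability $O(ne^{-c'M})=o(1)$. There are finitely many regular samples and grid values. We may therefore let $\varepsilon\to0$ with the sample fixed, and then choose one $\varepsilon$ that works for all of them.

**Step 1: signs of the weights.** Work in one chain. Let $O$ be the set of occupied sites, $n_j$ the number of examples at site $j$, and $n_{j,u}$ the number of them labeled $u$. Up to a common shift and a positive factor, the score of label $u$ at $x$ is
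$$\sum_{j\in O}w_j(x)\frac{n_{j,u}}{n_j},\qquad w(x)=G^{-1}k_x,\qquad G=K_O+\gamma\,\mathrm{diag}(1/n_j).$$
Here $K_O$ is the kernel matrix of $O$ and $k_x=(k(x,j))_{j\in O}$.

Write $G=G_0+G_1$, where $G_0$ keeps the diagonal and the block $\{\alpha,\beta\}$. As $\varepsilon\to0$,
$$k(\alpha,\beta)\to1,\qquad k(\alpha,0)/k(\beta,0)\to1/\kappa,\qquad G_1=O(\varepsilon),$$
and $G_0$ has a positive definite limit.

For an empty site $x\ge0$, the Neumann series expresses $w_j(x)$ as a sum over walks from $x$ to $j$ through occupied sites, with the block regarded as one site at $-20M$. A step of length $l$ has order $\varepsilon^{l^2}$, and each intermediate site contributes a minus sign. The sum of squared step lengths has a unique minimizer: the monotone walk that visits every occupied site on the way. This walk determines the order and sign of $w_j(x)$.

If $x\ge0$ is occupied, then $w(x)=e_x-(\gamma/n_x)G^{-1}e_x$. So $w_x(x)$ has a positive limit, and the other weights obey the same rule.

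For $j=\alpha$, the minimizing walk enters the block from the anchor. This last step contributes a factor with the sign of
$$\left[\begin{pmatrix}1+\gamma/n_\alpha&1\\1&1+\gamma/n_\beta\end{pmatrix}^{-1}\begin{pmatrix}1/\kappa\\1\end{pmatrix}\right]_1 ,$$
which is the sign of $1+\gamma/n_\beta-\kappa$. By regularity, in every chain this sign equals $\chi(\lambda)$, where $\chi=-1$ for $\lambda\le\lambda_1$ and $\chi=+1$ for $\lambda\ge\lambda_2$. Hence, for $x$ in a cell,
$$\operatorname{sgn}w_\alpha(x)=\chi(\lambda)(-1)^{|O\cap[0,x)|},\qquad \operatorname{sgn}w_\omega(x)=(-1)^{|O\cap(x,\omega)|}.\tag{1}$$

**Step 2: predictions.** At $\alpha,\beta,0,\omega$, the limiting scores are proportional to the label counts there, with $\alpha$ and $\beta$ pooled. At the coin, the dominant site is the coin or the anchor. The prediction at these five sites is thus $*$ for every $\lambda$, also after deleting one example from the site.

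Let $\xi_t$ be the vector of the six counts of examples labeled $g_t,u_t,v_t$ in the chain. Let $\sigma_t=\sigma(\xi_t)$ be $-1$ raised to the number of occupied sites in cell $t$. Let $\sigma_0$ be $+1$ if the coin is occupied and $-1$ otherwise. The coin and each probe are occupied with probability $1/2$, so $\sigma_0,\dots,\sigma_M$ are independent fair signs. Put
$$\pi_t=\prod_{i<t}\sigma_i,\qquad \ell_t=\chi\pi_t,\qquad r_t=\prod_{i>t}\sigma_i,\qquad P=\prod_{i=0}^M\sigma_i .$$
Then $\ell_tr_t=\chi P\sigma_t$.

Consider a site $x$ of cell $t$. If the cell is empty, the dominant weights are those of the nearest occupied sites, and they are positive. None of $g_t,u_t,v_t$ is then predicted, since at $\omega$ the label $*$ outnumbers $v_t$.

If the cell is not empty, one of these three labels is predicted. Differences of their scores involve only four weights. In strictly decreasing order of magnitude, these belong to $x$, the other site of the cell, $\omega$ and $\alpha$, with empty sites omitted. The first nonzero term decides each comparison.

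By (1), the indicator that an example $z$ at a site of cell $t$ is classified correctly is therefore a function $h(z;\xi_t,\ell_t,r_t)$. This function is the same for all cells and all $\lambda$. If $z\in S$ is deleted first, the indicator is $h(z;\xi_t-z,\ell_t,r_t)$.

**Step 3: opposite responses to the parity.** A cell contributes
$$\psi_R=\sum_z m_z\,h(z;\xi,\ell,r)\quad\text{to } n(1-R),\qquad \psi_L=\sum_z\xi(z)\,h(z;\xi-z,\ell,r)\quad\text{to }|S|(1-L).$$
Here $z$ ranges over the four kinds of examples at its two sites, $m_z$ is the expected count and $\xi(z)$ the actual count. Expand either function as
$$\psi=\psi^{(0)}(\xi,r)+\ell\,\psi^{(1)}(\xi)+\ell r\,\psi^{(2)}(\xi).$$
Let $\hat h(z;\xi)$ be the coefficient of $\ell r$ in $h$. Poisson counts satisfy $\mathbb E[\xi(z)\varphi(\xi)]=m_z\mathbb E\varphi(\xi+z)$, so
$$\mathbb E[\sigma\psi_R^{(2)}]=\sum_zm_z\mathbb E[\sigma(\xi)\hat h(z;\xi)],\qquad \mathbb E[\sigma\psi_L^{(2)}]=\sum_zm_z\mathbb E[\sigma(\xi+z)\hat h(z;\xi)].$$

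The three examples at the vote site share the values of $m_z$ and $\sigma(\xi+z)$. Their values of $h$ add up to the indicator that the cell is not empty, which involves neither sign. Together they contribute zero to both sums.

Now let $z$ be the example at the probe. Then $h$ is constant in $(\ell,r)$ unless the probe is empty and the vote site is occupied. In that case $h$ is a product of two indicators: "$g_t$ beats $u_t$", which does not involve $r$, and "$g_t$ beats $v_t$", which does not involve $\ell$. Both are nonconstant exactly on the event $\Xi$ that

- the probe is empty,
- the three vote counts are equal and positive, and
- $u_t$ and $v_t$ occur at their sources.

On $\Xi$, equation (1) gives $h=(1-\ell)(1+r)/4$. Also $\sigma(\xi)=-1$ and $\sigma(\xi+z)=1$. Consequently
$$\mathbb E[\sigma\psi^{(2)}_R]=c_0,\qquad \mathbb E[\sigma\psi^{(2)}_L]=-c_0,\qquad c_0=\tfrac14\,\mathbb P(\Xi)\log2>0 .$$

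**Step 4: summation.** The part of $\sum_t\psi(\xi_t,\ell_t,r_t)$ that depends on $\lambda$ is $\chi$ times
$$MP\,\mathbb E[\sigma\psi^{(2)}]+\sum_t\pi_t\psi^{(1)}(\xi_t)+P\sum_t\big(\sigma_t\psi^{(2)}(\xi_t)-\mathbb E[\sigma\psi^{(2)}]\big).$$
The last two terms are odd in $\sigma_0$, so they have mean zero. Both have second moment $O(M)$. In the first, summands whose indices differ by at least two are orthogonal, because their product contains an independent fair sign. The second is a sign times a sum of independent centered variables.

Add the $q$ independent chains, and let $Z$ be the sum of their signs $P$. For regular samples,
$$n(1-R(\lambda))=b+\chi(\lambda)(c_0MZ+e),\qquad |S|(1-L(\lambda))=b'-\chi(\lambda)(c_0MZ+e').$$
The variables $b,b',e,e'$ do not depend on $\lambda$, and $\mathbb Ee^2+\mathbb Ee'^2=O(qM)$.

The variable $Z$ is odd and takes each value with probability at most $q^{-1/2}$. Thus $|Z|\ge p\sqrt q$ with probability at least $1-2p$. By Chebyshev's inequality, $|e|,|e'|\le c_0pM\sqrt q/2$ with probability $1-o(1)$.

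On these events, $L$ is minimized exactly where $\chi(\lambda)=-\operatorname{sgn}Z$. At those values, $R$ exceeds its minimum by at least $c_0pM\sqrt q/n\ge c\sqrt{T/n}$.

Apart from $|S|\le 2n$, all the events used depend only on the examples outside the padding. In the fixed model, their number is binomial with success probability at most $p$. Its total variation distance from the Poisson law of the same mean is at most $p$ [13]. In both models the conclusion therefore holds with probability at least $1-3p-o(1)\ge1-\eta$. ∎

## Appendix B. Proof of Theorem 2

Predictions need not be stable under adding an arbitrary example. We split the indicator of a correct prediction into about $T$ pieces. Each piece is supported on a group of examples and is stable under adding an example *from that group*. All implied constants are absolute.

### B.1 Preliminaries

Let $B=\lfloor(n/T)^{1/90}\rfloor$. We may assume $B\ge16$, and we prove the bound $O(1/B)$.

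Split $S$ into $J=B^{30}$ independent Poisson samples, each of intensity $\mu=m\rho$, where $m=n/J$. Call the first $S_1$ and the union of the others $S_0$. For a functional $G$ write $\nabla_zG=G(S+z)-G(S)$. For bounded $h$ put
$$\delta(h)=\sum_{z\in S_1}h(z,S-z)-\int h(z,S)\,d\mu(z).$$

We use the Mecke equation $\mathbb E\sum_{z\in S_1}h(z,S-z)=\mathbb E\int h(z,S)\,d\mu$, together with its versions for all of $S$ and for pairs of distinct sample points. We also use duality, the isometry formula and the Poincaré inequality [14]:
$$\mathbb E[G\,\delta(h)]=\mathbb E\int h(z)\nabla_zG\,d\mu,\tag{2}$$
$$\mathbb E\,\delta(h)^2=\mathbb E\int h^2d\mu+\mathbb E\iint\nabla_{z'}h(z)\,\nabla_zh(z')\,d\mu\,d\mu,\tag{3}$$
$$\operatorname{Var}G\le\mathbb E\int(\nabla_zG)^2d\mu.\tag{4}$$
Here $G$ is bounded in (2) and square integrable in (4). These statements hold conditionally on $S_0$ and on any auxiliary variables independent of $S_1$.

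Let $F(z,S)$ indicate that $z$ is classified correctly. The difference $|S|(1-L)-n(1-R)$ is a sum of $J$ variables distributed as $\delta(F)$. Hence
$$\mathbb E|L-R|\le \mathbb E|\delta(F)|/m+n^{-1/2}.\tag{5}$$

Put $b_y=e_y-\mathbf 1/T\in\mathbb R^T$ and
$$a(x,x')=\Big\langle\Phi(x),\Big(\gamma I+\sum_{z_i\in S}\Phi(x_i)\otimes\Phi(x_i)\Big)^{-1}\Phi(x')\Big\rangle,$$
$$s(x)=\sum_{z_i\in S}a(x,x_i)b_{y_i},\qquad r(z)=b_y-s(x).$$
The coordinates $s^u(x)=\frac{T-1}{T}\langle c_u,f_S^\lambda(x)\rangle$ sum to zero, and the largest one gives the prediction. Since $\gamma\ge1$, we have $a(x,x)\le1$. The Sherman–Morrison formula gives
$$\nabla_{z'}s(x)=\frac{a(x,x')\,r(z')}{1+a(x',x')},\qquad \nabla_{z'}a(x,x'')=-\frac{a(x,x')\,a(x',x'')}{1+a(x',x')}.\tag{6}$$

**Lemma 1.** *For every $x$, $\mathbb E[\int a(x,x')^2d\mu(z')\mid S_0]\le4$. Moreover,*
$$\mathbb E\int\|r(z)\|^2d\rho\le4,\qquad \mathbb E\iint\|\nabla_{z'}s(x)\|^2\,d\mu(z')\,d\rho(z)\le288/J .$$

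*Proof.* For every sample, $\sum_ia(x,x_i)^2\le a(x,x)\le1$. Comparison with the zero function gives $\sum_i\|r(z_i)\|^2\le|S|$. By (6), adding $z'$ divides both $a(x,x')$ and $r(z')$ by $1+a(x',x')\le2$. The Mecke equation now gives the first two claims.

For the third, let $\Gamma$ be the $2\times2$ matrix of $a$ at $x,x'$. Adding both $z$ and $z'$ divides $a(x,x')$ by $\det(I+\Gamma)\le4$. It multiplies the pair of residuals by $(I+\Gamma)^{-1}$, and $\|I+\Gamma\|\le3$. The Mecke equation for pairs yields
$$n^2\,\mathbb E\iint a(x,x')^2\|r(z')\|^2d\rho\,d\rho\le144\,\mathbb E\sum_{i\ne j}a(x_i,x_j)^2\big(\|r(z_i)\|^2+\|r(z_j)\|^2\big)\le288\,n .$$
Conclude by (6). ∎

Write $\rho_A$ for $\rho$ conditioned on a set $A$. The next argument adapts a second-moment method used for the average sensitivity of polynomial threshold functions [15].

**Lemma 2.** *Condition on $S_0$. Fix $x$, a set $A$ with $\rho(A)>0$, and a functional $G\in[0,1]$. Then*
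$$\mathbb E\int\operatorname{sgn}(a(x,x'))\,\nabla_{z'}G\,d\rho_A(z')\le\mu(A)^{-1/2},\qquad \mathbb E\int\nabla_{z'}G\,d\rho_A(z')\le\mu(A)^{-1/2}.$$

*Proof.* Let $h(z')=\mathbf 1_A(z')\operatorname{sgn}a(x,x')$, with $\operatorname{sgn}0=0$. We have $|a(x',x'')|\le a(x'',x'')^{1/2}$. By (6), adding $z''$ therefore changes $a(x,x')$ by at most $|a(x,x'')|/2$.

It follows that $\nabla_{z''}h(z')=0$ whenever $|a(x,x')|\ge|a(x,x'')|$. By symmetry, the product in the last term of (3) vanishes identically, so $\mathbb E\delta(h)^2\le\mu(A)$. Apply (2) and Cauchy–Schwarz. For the second bound take $h=\mathbf 1_A$. ∎

### B.2 Groups

Let $\bar s=\mathbb E[s\mid S_0]$. Call $x$ *steady* if $\|s(x)-\bar s(x)\|_\infty\le0.01$. By (4) and Lemma 1, a fresh input is unsteady with probability $O(1/J)$. It has $\|\bar s(x)\|^2>B$ with probability $O(1/B)$.

For $z=(x,y)$ put $t(z)=\bar s^y(x)$. Call $z$ *close* if
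$$\|\bar s(x)\|^2\le B\qquad\text{and}\qquad \big|t(z)-\max_{u\ne y}\bar s^u(x)\big|\le0.02 .$$
The *rivals* of a close example are $U(z)=\{u\ne y:\bar s^u(x)\ge t(z)-0.02\}$. When $x$ is steady, only a rival can beat $y$. Since the scores sum to zero, close examples have $t(z)\ge-0.02$.

Call a close example *low* if $t(z)\le1/2$, and *high* otherwise. Define
$$V(z)=\{u:\bar s^u(x)<-1/4\}\ \text{ for low }z,\qquad V(z)=\{u\ne y:\bar s^u(x)>1/4\}\ \text{ for high }z .$$
In both cases $|V(z)|\le16B$. For low $z$ we have $U(z)\cap V(z)=\emptyset$. For high $z$ we have $U(z)\subset V(z)$.

Let $H=B^2$. Draw independent sets of labels $Q_1,\dots,Q_H$, each containing each label independently with probability $1/(32B)$. Say that $Q_j$ *isolates* $u$ for $z$ if $u\in Q_j$ and $Q_j\cap V(z)=\emptyset$. A given $u\notin V(z)$ is isolated by some $Q_j$ except with probability at most $e^{-B/64}$.

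There are two kinds of groups.

- For each $(y,j)$, take the low examples labeled $y$ for which $Q_j$ isolates some rival. For this group $A$, put $U_A(z)=U(z)\cap Q_j$.
- For each $(u,j)$, take the high examples that have $u$ as a rival and whose own label is first isolated by $Q_j$. For this group $A$, put $U_A(z)=\{u\}$.

We ignore groups of measure zero. There are at most $2TH$ groups, and each example belongs to at most $H$ of them. Their key property is
$$z,z'\in A,\quad u\in U_A(z),\quad x'\text{ steady}\quad\Longrightarrow\quad r^y(z')-r^u(z')\ge1/5.\tag{7}$$

To check (7), replace $s(x')$ by $\bar s(x')$, which costs at most $0.02$. In a low group, $y'=y$ and $u\notin V(z')$, so the difference is at least $1-\frac12-\frac14$. In a high group, $u\ne y'$ and $\bar s^u(x')\ge t(z')-0.02$. If $y=y'$, the difference is at least $0.98$. If $y\ne y'$, then $y\in Q_j$ implies $y\notin V(z')$, and the difference is at least $0.48-0.25$.

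Let $F'(z,S)$ indicate that $z$ lies in some group and that $y$ beats every label in $\bigcup_{A\ni z}U_A(z)$. Let $\bar F(z)$ indicate that $z$ is not close and is classified correctly by $\bar s$.

For a fresh example, $F=\bar F+F'$ except with probability $O(1/B)$. To see this, assume that $x$ is steady and $\|\bar s(x)\|^2\le B$.

- If $z$ is not close, the equality holds.
- If $z$ is high, it holds once $y$ is isolated.
- If $z$ is low, it holds once the best rival under $s$ is isolated. That rival does not depend on the sets $Q_j$.

The Mecke equation gives $\mathbb E|\delta(h)|\le2\,\mathbb E\int|h|\,d\mu$, and (3) gives $\mathbb E\delta(\bar F)^2\le m$. Therefore
$$\mathbb E|\delta(F)|/m\le\mathbb E|\delta(F')|/m+O(1/B).\tag{8}$$

For a quantity or event $Y$, write $[\![Y]\!]=\mathbb E\sum_A\rho(A)\,Y$. In the term for $A$, the examples $z,z',z''$ are drawn independently from $\rho_A$. Since $\sum_A\mathbf 1_A\le H$ and $T/m\le B^{-60}$,
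$$[\![1]\!]\le H,\qquad [\![x'\text{ unsteady}]\!]=O(B^{-28}),\qquad [\![\mu(A)^{-1/2}]\!]\le H\sqrt{2T/m}=O(B^{-28}).\tag{9}$$
The last bound uses Cauchy–Schwarz over the groups. By Lemma 1, for every fixed input $\zeta$,
$$\mathbb E\Big[\int|a(x',\zeta)|\,d\rho_A(z')\ \Big|\ S_0,Q_1,\dots,Q_H\Big]\le2\mu(A)^{-1/2}.\tag{10}$$

### B.3 Small Margins Are Rare

For $z\in A$ define
$$M_A(z)=\min_{u\in U_A(z)}\big(s^y(x)-s^u(x)\big),\qquad q_A(z)=\rho_A\big\{z'':\ a(x,x'')\ne0,\ |M_A(z)|\le2B\,|a(x,x'')|\big\}.$$

**Lemma 3.** $[\![q_A(z)]\!]=O(B^{-12})$.

*Proof.* Fix $z,z''\in A$. Let $G(S)$ be the Lebesgue measure of
$$\{\theta:\ |\theta|\le2B+1,\ \ M_A(z)-\theta\,a(x,x'')>0\}.$$
Call $z'\in A$ *good* if $x'$ is steady and $|a(x',x'')|\le1/(20B+10)$. By (9), (10) and Markov's inequality, $[\![z'\text{ not good}]\!]=O(B^{-27})$.

Let $u\in U_A(z)$ and $|\theta|\le2B+1$. By (6), adding $z'$ changes $s^y(x)-s^u(x)-\theta a(x,x'')$ by
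$$a(x,x')\cdot\frac{r^y(z')-r^u(z')+\theta\,a(x',x'')}{1+a(x',x')}.$$
For good $z'$, the fraction is at least $1/20$ by (7). So $M_A(z)-\theta a(x,x'')$ moves by at least $|a(x,x')|/20$, in the direction of $\operatorname{sgn}a(x,x')$. In particular, $\operatorname{sgn}(a(x,x'))\nabla_{z'}G\ge0$.

Let $\mathcal E$ be the event that $z''$ lies in the set defining $q_A(z)$ and $|a(x,x')|\ge|a(x,x'')|$. On $\mathcal E$, adding a good $z'$ reverses the inequality defining $G$ on an interval of values of $\theta$ of length $1/20$. Hence
$$\tfrac1{20}\mathbf 1_{\mathcal E}\le\operatorname{sgn}(a(x,x'))\nabla_{z'}G+(4B+3)\mathbf 1[z'\text{ not good}].$$
Lemma 2, applied to $G/(4B+2)$, and (9) give $[\![\mathcal E]\!]=O(B^{-26})$.

Given $S$ and $z$, symmetry between $z'$ and $z''$ shows that $\mathcal E$ has probability at least $q_A(z)^2/2$. Thus $[\![q_A]\!]\le(H[\![q_A^2]\!])^{1/2}=O(B^{-12})$. ∎

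### B.4 Choosing the Group of Least Influence

For each group $A$, draw $B^6$ *reference examples* from $\rho_A$ and a number $\theta_A$ uniform on $[1,2]$. All these draws are independent of each other and of $S_1$.

Let $w_A(z)$ be the largest value of $|a(x,\zeta)|$ over the reference inputs $\zeta$ of $A$. Assign $z$ to the group containing it that minimizes $\theta_Aw_A(z)$, breaking ties in a fixed order. Put
$$h_A(z,S)=F'(z,S)\,\mathbf 1[z\text{ is assigned to }A].$$
Then $F'=\sum_Ah_A$, and $h_A$ is supported on $A$.

**Lemma 4.** $[\![\,|\nabla_{z'}h_A(z)|\,]\!]=O(B^{-4})$.

*Proof.* By Lemma 2 and (9), $[\![\nabla_{z'}h_A(z)]\!]\le O(B^{-28})$. It therefore suffices to bound the weight of the event that $h_A(z)$ falls from $1$ to $0$. By (6), this event requires $a(x,x')\ne0$. We first discard three cases.

- The input $x'$ is unsteady. This has weight $O(B^{-28})$.
- We have $|a(x',\zeta)|>B^{-8}$ for one of the at most $HB^6$ reference inputs of the groups containing $z$. By (9) and (10), this has weight $O(B^{-12})$.
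- We have $|a(x,x')|>w_A(z)$. Since $z'$ is exchangeable with the reference examples of $A$, this has weight at most $H/B^6=B^{-4}$.

In the remaining case $z$ is assigned to $A$, so
$$0<|a(x,x')|\le w_A(z)\le2w_{A'}(z)\qquad\text{for every group }A'\ni z .$$
Either $F'$ changes or the assignment changes.

Suppose $F'$ changes. Then some $u\in U_{A'}(z)$, with $A'\ni z$, overtakes $y$. Since $z'$ is close and $x'$ is steady, $|r^y(z')-r^u(z')|\le1.02+2\sqrt B\le B$. By (6),
$$0\le M_{A'}(z)\le B|a(x,x')|\le2B\,w_{A'}(z).$$
So some reference example of $A'$ lies in the set defining $q_{A'}(z)$. By a union bound and Lemma 3, this has weight at most $HB^6[\![q_A]\!]=O(B^{-4})$.

Suppose instead that the assignment changes to $A'$. By (6), each of $w_A(z)$ and $w_{A'}(z)$ moves by at most $B^{-8}w_A(z)$. Before $z'$ is added, we must therefore have
$$0\le\theta_{A'}\,w_{A'}(z)/w_A(z)-\theta_A\le4B^{-8}.$$
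The uniform variable $\theta_A$ is independent of the other quantities here. This case has weight at most $4H^2B^{-8}=4B^{-4}$. ∎

Finally, apply (3) to each $h_A$ and use Cauchy–Schwarz over the groups:
$$\frac{\mathbb E|\delta(F')|}{m}\le[\![\mu(A)^{-1/2}]\!]+\big(H\,[\![\,|\nabla_{z'}h_A(z)|\,]\!]\big)^{1/2}=O(1/B).$$
Together with (5) and (8), this proves Theorem 2. ∎

## Appendix C. Two Binary Examples

Here the code vectors are $\pm1$, and predictions are signs.

**Proof of Proposition 1.** Let $\mathcal X=A\cup B\cup\{o\}$, where the three parts have masses $1-2\eta,\eta,\eta$ and labels $+1,-1,-1$. Spread the mass uniformly on the finite sets $A$ and $B$. Take them so large that, with probability $1-o(1)$, none of their points is sampled twice and their sampled points have total mass at most $\eta$. Let $n_A,n_B,n_o$ be the counts. We may assume that each is $1+o(1)$ times its mean.

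Let $v$ equal $1$ on $A$, $\tau>0$ on $B$, and $\beta$ at $o$. For a constant $C_0$ chosen below, put
$$k(x,x')=d\,\mathbf 1[x=x']-b\,v(x)v(x'),\qquad d=\frac{C_0\lambda_0}{\eta\sqrt n},\qquad \beta=\frac{1-2\eta}{\eta}\Big(1+\frac{3C_0}{4\sqrt n}+O(1/n)\Big).$$
For small enough $b>0$ this is a kernel, and $o$ is classified correctly with or without a deletion.

By the Sherman–Morrison formula, the prediction at any unsampled point of $A\cup B$ is the sign of $G+\tau n_B$, where
$$G=\beta n_o\frac{d+\gamma}{d\,n_o+\gamma}-n_A .$$
Choose the $O(1/n)$ term in $\beta$ so that $G$ is never an integer for $n_o\ge1$ and $\lambda\in\Lambda$. Next choose $\tau$ so small that $\tau n_B$ affects no sign when $|S|\le2n$. Choose $b$ last.

Deleting a point of $A$ adds $1$ to $G$, and deleting a point of $B$ leaves $G$ unchanged. Hence $L=0$ exactly when $-1<G<0$, and in that case $R\ge1-3\eta$. If $G>0$, then $R\le2\eta$.

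For $\lambda=t\lambda_0$ with $t\in[1,2]$,
$$G=Y+(1-2\eta)C_0\sqrt n\,\big(\tfrac34-\tfrac1t\big)+o(\sqrt n),\qquad 0<\frac{\partial G}{\partial t}\le2C_0\sqrt n ,$$
where $Y=\frac{1-2\eta}{\eta}n_o-n_A$ has mean zero and variance at most $2n/\eta$. Choose $C_0$ so that $|Y|\le C_0\sqrt n/16$ with probability at least $1-\eta/2$.

Then $G<-1$ at $t=1$ and $G>0$ at $t=2$. On a grid with at least $3C_0\sqrt n$ points, $G$ increases in steps smaller than $1$, so it visits $(-1,0)$. ∎

**The example for Remark 3.** Take three inputs with probabilities $p=(\frac12,\frac14,\frac14)$, all labeled $+1$. Put $f=(\frac12,\frac65,0)$ and $w=(2,-5,1)$, so that $w_j(1-f_j)=1$.

We seek a positive definite $Q$ with $Qf=p\odot(\mathbf 1-f)$ and $Qw=25e_3-p\odot w$, where $\odot$ is the entrywise product. Write these equations as $QV=U$ with $V=(f\ \,w)$. Then
$$V^\top U=\begin{pmatrix}13/200&1\\1&33/2\end{pmatrix}$$
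is positive definite. So we may take $Q=U(V^\top U)^{-1}U^\top+\Pi$, where $\Pi$ projects onto $\{f,w\}^\perp$.

The map $\varphi(p')=(Q+\operatorname{diag}p')^{-1}p'$ satisfies $\varphi(p)=f$ and $\partial_j\varphi_3(p)=w_j(1-f_j)/25=1/25$ for every $j$.

Use the kernel matrix $\lambda(1-\frac1{2n})^{-1}Q^{-1}$, which is bounded by one for a small constant $\lambda$. If $\hat p$ is the vector of counts divided by $n$, the fitted values are $\varphi(\hat p/(1-\frac1{2n}))$.

In the fixed model, Taylor's formula shows that $n$ times the third fitted value is $1/50$ before a deletion and $-1/50$ after it. The error in each case is $O(n\|\hat p-p\|^2)+o(1)$. By the central limit theorem, this error is below $1/100$ with probability bounded away from zero. On that event $R=0$ and $L=\frac14+o(1)$.
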